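\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eqdef}{\mathrel{\mathop:}=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\bm{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\Net}{\bm{\Phi}}
\newcommand{\done}{\hfill\ensuremath{\blacksquare}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vr}

\begin{document}

\title{Nearly Matching Error Bounds for a Matrix-Vector Product Approximation with ReLU Neural Networks of a Prescribed Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rectified linear unit (ReLU) feedforward neural networks (FNNs) that receive a matrix and a vector and return their approximate product are a basic component of deep approximation theory. The usual constructions devote a separate subnetwork to each matrix entry. This raises two questions: when the depth is prescribed, can the rows of the matrix share their work? If they can, how much is gained? We answer both at every depth. For an $m\times n$ matrix, entries bounded by $D$, a fixed number $L$ of hidden layers, and a uniform error $\varepsilon<D^2$, the least width is
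$mn+n\,m^{(L+1)/(2L)}(nD^2/\varepsilon)^{1/(2L)}$
up to a factor logarithmic in $m$. Behind this exponent is a layerwise law: sharing improves the accuracy by a factor $m$ in every hidden layer except the last, where it gains at most a logarithm. In the Sobolev semi-norm, no layer gains more than a constant. The lower bounds hold for arbitrary weights.
\end{abstract}

\section{Introduction}
\subsection{Related Works}
A central aim of the theory of deep learning is to explain what the depth and the width of a network contribute to its accuracy. For rectified linear unit (ReLU) feedforward neural networks (FNNs), much of this theory rests on approximate multiplication. Yarotsky \cite{Yarotsky} obtained it from Telgarsky's sawtooth functions \cite{Telgarsky} and polarization. The construction was extended to Sobolev norms in \cite{GKP} and to arbitrary widths and depths in \cite{LSYZ}. Conversely, counting affine pieces along a line shows that, for fixed $L$, a scalar multiplier with $L$ hidden layers of width $N$ has an error of order at least $N^{-2L}$ \cite{Yarotsky,SS}.

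Products of arrays came next. Kutyniok \emph{et al.} \cite{KPRS} ran scalar multipliers in parallel to multiply matrices, and D\"orich \emph{et al.} \cite{DMU} treated sparse matrix-vector products in the same way. Romera and B\'arcena-Petisco \cite{RB} reduced the cost of matrix-matrix products through Strassen's algorithm, and they note that the smallest multiplication networks are unknown even for the ReLU. The closest work to ours is that of Getu \cite{Getu}. It approximates $(\W,\x)\mapsto\W\x$, for $\W\in\R^{m\times n}$ and entries in $[-D,D]$, within $\varepsilon$ by an FNN of width $12mn$ and depth $O(\log(nD^2/\varepsilon))$. It also gives a complex version and a bound in a Sobolev norm.

\subsection{Motivation and Context}
The matrix-vector networks in \cite{KPRS,DMU,Getu} contain one scalar multiplier for each matrix entry. In exact arithmetic this is unavoidable, since $\W\x$ requires $mn$ multiplications \cite{Winograd}. An FNN, however, spends most of its neurons on locating its inputs finely, and all $m$ rows meet the same $\x$. Part of that work might be done only once.

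Whether this is so is seen most clearly at a prescribed depth, where the width is a power of $1/\varepsilon$ and the exponents of $m$ and $n$ can be compared. As detailed in Sec.~\ref{sec:motivation}, the width obtained from separate multipliers exceeds the lower bound obtained from a line by a factor of order $mn$. At every fixed depth, we reduce this gap to a logarithm.

\subsection{Contributions}
This paper makes three contributions.
\begin{enumerate}
\item We construct FNNs with $L$ hidden layers whose uniform error is smaller than that of separate multipliers by a factor of order $m^{L-1}$.
\item We prove that no FNN does better, up to a factor $\min\{n,\log_2(2m)\}$ and a constant per layer. The main step is a lower bound for one hidden layer on an arbitrary product of convex bodies.
\item We determine the best error in the Sobolev semi-norm up to a constant per layer. The same FNNs attain it.
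\end{enumerate}
The construction needs a mild lower bound on the widths, stated in (\ref{eq:wide}).

Several ingredients are borrowed. Our scalar approximant and its dyadic expansion are Yarotsky's \cite{Yarotsky}, although we scale and evaluate them differently. Savings from computing many copies of a function together go back to Uhlig \cite{Uhlig}. The converse uses the standard count of activation patterns \cite{Raghu,Serra}, the entropy method of discrepancy theory \cite{Beck,Spencer}, and the inequalities of Santal\'o and Carl \cite{Carl,Pisier}. Silencing neurons by linear constraints on $\W$ is in the spirit of the substitution argument of \cite{Winograd}.

Sec.~\ref{sec:prelim} collects preliminaries, Sec.~\ref{sec:problem} sets up the problem, and Sec.~\ref{sec:theory} states the results. Applications and conclusions follow in Secs.~\ref{sec:appl} and \ref{sec:concl}. All proofs are in the appendices.

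\textit{Notation:} bold letters denote vectors and matrices, $[k]\eqdef\{1,\dots,k\}$, and $\rho(t)\eqdef\max(t,0)$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Empty sums are $0$ and empty products are $1$. A piecewise linear function of one variable is always continuous, and its \emph{knots} are the points where its slope changes.

\section{Preliminaries}\label{sec:prelim}
\subsection{The Mathematics of FNNs}
\begin{definition}
An FNN with $L\geq1$ hidden layers of widths $N_1,\dots,N_L$ is a map
\[
\Net=\bm{A}_{L+1}\circ\rho\circ\bm{A}_L\circ\dots\circ\rho\circ\bm{A}_1,
\]
where the $\bm{A}_\ell$ are affine, $\bm{A}_\ell$ has $N_\ell$ outputs for $\ell\in[L]$, and $\rho$ acts entrywise. Its width is $\max_{\ell\in[L]}N_\ell$.
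\end{definition}
The depth in the sense of \cite{Getu} is $L+1$. We place no restriction on the weights, and any layer may be padded with idle neurons.

Call two inputs \emph{$\ell$-equivalent} if the same neurons in the first $\ell$ hidden layers have a positive argument at both. The equivalence classes are the \emph{$\ell$-cells}. There is a single $0$-cell.

\begin{lemma}[\textbf{Activation cells, cf. \cite{Raghu,Serra}}]\label{lem:cells}
Every $\ell$-cell is convex, and on it the output of $\bm{A}_{\ell+1}$ is an affine function of the input of $\Net$. If $1\leq k\leq\min_jN_j$, then a $k$-dimensional affine subspace meets at most $\prod_{j\leq\ell}(eN_j/k)^k$ of the $\ell$-cells.
\end{lemma}
\noindent\textit{Proof.} See Appendix~\ref{app:known}.

\subsection{Function Norms and Convex Bodies}
For a Lipschitz map $f:\Omega\to\R^m$ on a cube $\Omega$, let $\|f\|_{L^\infty}\eqdef\max_\Omega\|f\|_\infty$. The Sobolev semi-norm $|f|_{W^{1,\infty}}$ is the largest essential supremum of the absolute value of a first partial derivative of a component of $f$. As in \cite{GKP,Getu}, $\|f\|_{W^{1,\infty}}\eqdef\max\{\|f\|_{L^\infty},|f|_{W^{1,\infty}}\}$.

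A convex body is a compact convex set with nonempty interior. For such a set $\mathcal K\subset\R^k$, put $\vr(\mathcal K)\eqdef\vol(\mathcal K)^{1/k}$. We call $\mathcal K$ symmetric if $\mathcal K=-\mathcal K$. Its polar is then $\mathcal K^\circ\eqdef\{\bm y:|\langle\bm y,\bm z\rangle|\leq1\text{ for all }\bm z\in\mathcal K\}$.

\begin{lemma}[\textbf{Known facts on convex bodies}]\label{lem:convex}
Let $\mathcal K,\mathcal T\subset\R^d$ be symmetric convex bodies.
\begin{enumerate}
\item $\vr(\mathcal K)\vr(\mathcal K^\circ)\leq2\pi e/d$.
\item Let $A>0$. Suppose that for each $k\in[d]$ there is a subspace $E_k$ of codimension less than $k$ with $\mathcal K\cap E_k\subset A(d/k)^2\mathcal T$. Then $\vr(\mathcal K)\leq CA\vr(\mathcal T)$.
\item Let $\bm z$ be uniform on $\mathcal K$, let $\bm y\neq\bm0$, and let $\sigma$ be the standard deviation of $\xi=\langle\bm y,\bm z\rangle$. Then $\xi$ has a density bounded by $1/\sigma$, $\mathbb P(|\xi|\geq s\sigma)\leq e^{1-s}$ for $s>1$, and $|\xi|\leq(d+1)\sigma$.
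\end{enumerate}
\end{lemma}
\noindent\textit{Proof.} The sources are given in Appendix~\ref{app:known}.

\section{Matrix-Vector Product Approximation at a Prescribed Depth}\label{sec:problem}
\subsection{Problem Motivation}\label{sec:motivation}
Fix $L$ and divide a width $N$ evenly among $mn$ scalar multipliers. Each has an error of order at least $D^2(mn/N)^{2L}$. The $n$ errors in a row depend on disjoint variables, so their oscillations add. Separate multipliers therefore cannot improve on the order
\begin{equation}\label{eq:separate}
nD^2\,m^{2L}(n/N)^{2L}.
\end{equation}
On the other hand, if all input entries equal $t$, then each entry of $\W\x$ equals $nt^2$. On this line, the argument of \cite{Yarotsky,SS} gives a lower bound of order $nD^2N^{-2L}$ for every FNN.

These two expressions differ by $(mn)^{2L}$. The gap leaves room for two savings: neurons might serve many columns at once, or many rows at once. We will see that the first saving is essentially unavailable, whereas the second replaces $m^{2L}$ by $m^{L+1}$.

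\subsection{Problem Formulation}
Let $m,n,L\geq1$, $D>0$, and $\Omega\eqdef[-D,D]^{m\times n}\times[-D,D]^n$. We consider FNNs fed with all entries of $(\W,\x)$, and all function norms are taken over $\Omega$. For widths $N_1,\dots,N_L\geq mn$, define
\begin{align}
\mathcal E_0&\eqdef nD^2\Big(\frac{mn}{N_L}\Big)^2\prod_{\ell<L}\Big(\frac{mn}{N_\ell}\cdot\frac{n}{N_\ell}\Big),\label{eq:E0}\\
\mathcal E_1&\eqdef D\prod_{\ell\leq L}\frac{mn}{N_\ell},\qquad
\kappa\eqdef\min\{n,\log_2(2m)\}.\label{eq:E1}
\end{align}
If all widths equal $N$, then $\mathcal E_0=nD^2m^{L+1}(n/N)^{2L}$. We will compare the best errors in $\|\cdot\|_{L^\infty}$ and $|\cdot|_{W^{1,\infty}}$ with $\mathcal E_0$ and $\mathcal E_1$, respectively.

Let $N_0^\star(\varepsilon)$ be the least width of an FNN with $L$ hidden layers such that $\|\Net(\W,\x)-\W\x\|_{L^\infty}\leq\varepsilon$. Define $N_1^\star(\varepsilon)$ in the same way for $\|\cdot\|_{W^{1,\infty}}$.

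\section{The Developed Approximation Theory}\label{sec:theory}
\subsection{Error Bounds in Lebesgue Norms}
For $T>0$, let $P_T$ be the piecewise linear interpolant of $t^2$ at the points of $T\mathbb Z$. Set
\begin{equation}\label{eq:F}
F(u,v)\eqdef\tfrac14\big(P_1(u+v)-P_1(u-v)\big).
\end{equation}
The usual way to evaluate $F$ forms $u\pm v$ at once, which mixes $\x$ with a particular row. The next proposition keeps $u$ and $v$ apart until the last hidden layer.

\begin{proposition}\label{prop:shared}
Let $K_1,\dots,K_L\geq2$ and $M_\ell\geq K_\ell$, $\ell<L$, be powers of two. Put
\[
U\eqdef K_L\prod_{\ell<L}M_\ell,\quad V\eqdef\prod_{\ell\leq L}K_\ell,\quad J\eqdef\sum_{\ell<L}\log_2M_\ell.
\]
There is an FNN with $L$ hidden layers whose $i$-th output on $\Omega$ is exactly
\begin{equation}\label{eq:net}
\Phi_i(\W,\x)=\frac{D^2}{UV}\sum_{j=1}^nF\Big(\frac{Ux_j}{D},\frac{Vw_{i,j}}{D}\Big).
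\end{equation}
Hidden layer $\ell<L$ has at most $22nM_\ell+mn(22K_\ell+8J+12)$ neurons, and hidden layer $L$ has at most $mn(8K_L+16J+8)$.
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:shared}.

\begin{theorem}\label{thm:upper}
Let $N_1,\dots,N_L\geq mn$ satisfy
\begin{equation}\label{eq:wide}
\min_{\ell\leq L}N_\ell\geq200\,mn\Big(1+\sum_{\ell<L}\log_2\frac{N_\ell}{n}\Big).
\end{equation}
There is an FNN with these widths such that $\Net(\bm0,\x)=\Net(\W,\bm0)=\bm0$ on $\Omega$ and
\[
\|\Net(\W,\x)-\W\x\|_{L^\infty}\leq200^{2L}\,\mathcal E_0.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:upper}.

For the converse, we first show that a single hidden layer can share almost nothing. The domain must be general, because it will be cut out by the preceding layers.

\begin{proposition}\label{prop:shallow}
Let $\mathcal W\subset\R^{m\times n}$ and $\mathcal X\subset\R^n$ be convex bodies. If an FNN $\bm\Psi$ with one hidden layer of width $N\geq mn$ satisfies $\|\bm\Psi(\W,\x)-\W\x\|_\infty\leq\varepsilon$ on $\mathcal W\times\mathcal X$, then
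\[
\varepsilon\geq\frac{c\,n}{\kappa}\Big(\frac{mn}{N}\Big)^2\vr(\mathcal W)\vr(\mathcal X).
\]
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:shallow}.

\begin{theorem}\label{thm:lower}
Every FNN with hidden widths $N_1,\dots,N_L\geq mn$ satisfies
\[
\|\Net(\W,\x)-\W\x\|_{L^\infty}\geq\frac{c}{\kappa}\,e^{-2L}\,\mathcal E_0.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:lower}.

To express these bounds in terms of the width, put
\begin{align*}
R_0&\eqdef n\,m^{\frac{L+1}{2L}}\big(nD^2/\varepsilon\big)^{\frac1{2L}},\\
H&\eqdef mn\big(1+(L-1)\log_2(2mL)\big).
\end{align*}

\begin{corollary}\label{cor:width}
For all $m,n,L\geq1$ and $0<\varepsilon<D^2$,
\begin{equation}\label{eq:width}
c\big(mn+\kappa^{-\frac1{2L}}R_0\big)\leq N_0^\star(\varepsilon)\leq C(H+R_0).
\end{equation}
The same bounds hold for complex $\W$ and $\x$, when inputs and outputs are given by their real and imaginary parts and the input parts lie in $[-D,D]$.
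\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:cor}.

\begin{remark}
Once $\varepsilon$ is so small that $R_0\geq H$, the two sides of (\ref{eq:width}) differ by at most $C\kappa^{1/(2L)}$. This is bounded if $m$ or $n$ is bounded, or if $L\geq\log_2\log_2(2m)$. The exponent of $m$ is $1,\frac34,\frac23,\frac58,\dots$ for $L=1,2,3,4,\dots$, and it tends to $\frac12$. By (\ref{eq:separate}), separate multipliers give the exponent $1$ at every depth.
\end{remark}

\begin{remark}
Formula (\ref{eq:E0}) can be read layer by layer. A layer before the last refines the resolution of the $mn$ entries of $\W$ by $N_\ell/(mn)$, and that of the $n$ entries of $\x$ by $N_\ell/n$. The last layer refines both only by $N_L/(mn)$. The cell count of Lemma~\ref{lem:cells} treats all layers alike and does not detect this difference. Proposition~\ref{prop:shallow} does.
\end{remark}

\subsection{Error Bounds in Sobolev Norms}
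The derivative of $\W\x$ with respect to $\x$ is $\W$ itself. Its accuracy is thus limited by the resolution of the matrix, which the rows do not have in common.

\begin{theorem}\label{thm:sob}
Every FNN with hidden widths $N_1,\dots,N_L\geq mn$ satisfies
\[
|\Net(\W,\x)-\W\x|_{W^{1,\infty}}\geq e^{-L}\,\mathcal E_1.
\]
Under (\ref{eq:wide}), the FNN constructed for Theorem~\ref{thm:upper} satisfies
\[
|\Net(\W,\x)-\W\x|_{W^{1,\infty}}\leq200^L\,\mathcal E_1.
\]
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:sob}.

\begin{corollary}\label{cor:sob}
Let $0<\varepsilon<D^2$ and $R_1\eqdef mn(D/\varepsilon)^{1/L}$. Then
\[
c\big(mn+\kappa^{-\frac1{2L}}R_0+R_1\big)\leq N_1^\star(\varepsilon)\leq C(H+R_0+R_1).
\]
\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:cor}.

We have $R_0\leq R_1$ exactly when $n\varepsilon\leq m^{L-1}$. Hence $N_1^\star(\varepsilon)$ is within an absolute constant factor of $R_1$ for all sufficiently small $\varepsilon$. At high accuracy, the Sobolev norm forces a width linear in $m$ at every depth, while the Lebesgue norm allows a smaller power of $m$ as soon as $L\geq2$.

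\section{Applications}\label{sec:appl}
\subsubsection{Wireless Communications Applications}
Consider emulating the noiseless output of a channel with $n$ transmit and $m$ receive antennas, where a latency constraint fixes $L$. In the regime $R_0\geq H$, Corollary~\ref{cor:width} shows that two hidden layers need a width proportional to $m^{3/4}$ when $n$ is fixed. If the emulator must also supply highly accurate derivatives, then already for real channels Corollary~\ref{cor:sob} restores the linear dependence on $m$.

\subsubsection{Graph Signal Processing Applications}
Applying a weighted adjacency matrix to a signal on $n$ vertices is the case $m=n$. Take $D=1$ and a fixed $\varepsilon<1$. One hidden layer needs a width of order at least $n^{5/2}/\sqrt{\log(2n)}$. With two hidden layers, $O(n^2\log(2n))$ suffices, which is within a logarithm of the input size. Separate multipliers need order $n^{2+1/(2L)}$ at any fixed depth.

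\subsubsection{Teacher-Student Applications}
In \cite{Getu}, product networks are proposed as teachers for lighter students. The preceding example limits what a shallow student can do. Take the teacher with two hidden layers and error $1/4$. A student with the same inputs and one hidden layer that imitates it uniformly within $1/4$ approximates $\W\x$ within $1/2$. The student must therefore be wider than its teacher by a factor of order at least $\sqrt n/(\log(2n))^{3/2}$.

\section{Concluding Remarks and Research Outlook}\label{sec:concl}
At every prescribed depth, we have found the exponents of $m$, $n$, $D$, and $\varepsilon$ in the least width of a ReLU FNN that approximates a matrix-vector product, in both the Lebesgue and the Sobolev norm.

Two logarithmic gaps remain. We do not know whether $\kappa$ can be removed from Theorem~\ref{thm:lower}, and Theorem~\ref{thm:upper} does not cover widths that violate (\ref{eq:wide}). Our constants are not optimized, our weights are not subject to the bound imposed in \cite{Getu}, and we make no claim about training. Natural next problems are the corresponding laws for the mean squared error and for matrix-matrix products, where both factors can be shared.

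\appendices

\section{Proofs of Known Results Used}\label{app:known}
\subsection{Proof of Lemma~\ref{lem:cells}}
We use induction on $\ell$. On an $(\ell-1)$-cell, the arguments of the neurons of layer $\ell$ are affine. The $\ell$-cells inside it are its intersections with sets defined by strict or weak affine inequalities, so they are convex. On each of them, every neuron of layer $\ell$ is affine, and hence so is the output of $\bm A_{\ell+1}$.

Next, $N\geq k$ affine functions on $\R^k$ have at most $\sum_{i\leq k}\binom Ni\leq(eN/k)^k$ patterns of positivity. Indeed, after a small constant is subtracted from all of them, every original pattern occurs on an open set, and $N$ hyperplanes cut $\R^k$ into at most $\sum_{i\leq k}\binom Ni$ regions. Multiplying over the layers proves the count. \done

\subsection{Proof of Lemma~\ref{lem:convex}}
Santal\'o's inequality \cite[Ch.~7]{Pisier} bounds $\vol(\mathcal K)\vol(\mathcal K^\circ)$ by the squared volume of the Euclidean unit ball, which is at most $(2\pi e/d)^d$. This is part 1).

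For an operator between normed spaces, let $g_k$ be the infimum of its norms on subspaces of codimension less than $k$. Let $e_k$ be the infimum of the radii for which $2^{k-1}$ balls cover the image of the unit ball. Carl's inequality \cite{Carl}, \cite[Ch.~5]{Pisier} gives
\[
\max_{k\leq d}k^2e_k\leq C\max_{k\leq d}k^2g_k.
\]
Apply it to the identity between the norms with unit balls $\mathcal K$ and $\mathcal T$. The hypothesis of part 2) says that $k^2g_k\leq Ad^2$, so $e_d\leq CA$. Comparing volumes in the covering proves part 2).

The variable $\xi$ in part 3) is centered and log-concave. The density and tail bounds for such variables are in \cite[Sec.~5]{LV}. The last bound holds because a convex body whose uniform distribution is centered and has identity covariance lies in the ball of radius $\sqrt{d(d+2)}$ \cite[Theorem~4.1]{KLS}. \done

\section{Proof of Proposition~\ref{prop:shared}}\label{app:shared}
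For a function $p$ of one variable, write $[p](u,v)\eqdef p(u+v)-p(u-v)$. We first prove two lemmas. One separates the variables in $[p]$, and the other lets each layer shorten a period.

\begin{lemma}\label{lem:sep}
Let $p$ be even, $T$-periodic, and piecewise linear with knots in $h\mathbb Z$, where $M=T/h$ is an even integer. Put $\varphi_\pm(t)\eqdef\operatorname{dist}(t\pm h/2,T\mathbb Z)$. An FNN with one hidden layer of width $8M$, fed with $\varphi_\pm(u)$ and $\varphi_\pm(v)$, computes $[p](u,v)$ for all $u,v\in\R$.
\end{lemma}
\begin{proof}
Adding a constant to $p$ does not change $[p]$, so we may assume that $\sum_{k=0}^{M-1}p(kh)=0$. The second difference operator is invertible on $M$-periodic sequences of mean zero, and it commutes with reflection. Solving on $h\mathbb Z$ and interpolating linearly, we obtain an even $T$-periodic function $q$ with knots in $h\mathbb Z$ and
\[
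q(t+h)-2q(t)+q(t-h)=p(t),\qquad t\in\R.
\]
Let $G(u,v)\eqdef q(u+v)+q(u-v)$. Expanding gives
\[
\sum_{a,b\in\{-1,1\}}ab\,G\Big(u+\frac{ah}2,v+\frac{bh}2\Big)=p(u+v)-p(u-v).
\]
Now $G$ is even and $T$-periodic in each variable separately. Its two arguments may therefore be replaced by their distances to $T\mathbb Z$, which are among $\varphi_\pm(u)$ and $\varphi_\pm(v)$. Thus $[p]$ is a signed sum of eight values of $q$ at affine functions of the four inputs. Each argument lies in $[0,T]$ or in $[-T/2,T/2]$. On either interval $q$ has at most $M$ pieces, so it is a constant plus a combination of $M$ ReLUs.
\end{proof}

For $S>0$ and $i\in\mathbb Z/3\mathbb Z$, let $\beta_i^S$ be the piecewise linear function with knots in $(S/3)\mathbb Z$ whose value at $kS/3$ is $1$ if $k\equiv i\pmod3$ and $0$ otherwise. We call these three functions the \emph{hats of period $S$}.

\begin{lemma}\label{lem:hats}
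Suppose that a family of $S$-periodic piecewise linear functions has at most $Q$ knots per period in total. There is a layer of at most $Q+3$ neurons, fed with the hats of period $S$, whose outputs span a space containing the family.
\end{lemma}
\begin{proof}
Take the three neurons $\rho(\beta_i^S)=\beta_i^S$. For each knot $s=(i+a)S/3$ with $i\in\{0,1,2\}$ and $0<a<1$, add the neuron
\[
\rho\big((1-a)\beta_{i+1}^S-a\beta_i^S\big).
\]
On $[iS/3,(i+1)S/3]$, this neuron equals $\rho(3(t-s)/S)$. On the next third of the period it equals $(1-a)\beta_{i+1}^S$, and on the remaining third it vanishes. Modulo $S$, its only knot outside $(S/3)\mathbb Z$ is therefore $s$. Subtracting multiples of these neurons from a member of the family removes all its knots outside $(S/3)\mathbb Z$. What remains is a combination of the hats.
\end{proof}

We now prove the proposition. Write $u=Ux_j/D\in[-U,U]$ and $v=Vw_{i,j}/D\in[-V,V]$, and note that $V\leq U$. If $L=1$, then $U=V=K_1$ and $P_1$ has $4K_1$ pieces on $[-2K_1,2K_1]$. Hence $8K_1$ neurons per matrix entry suffice. Assume from now on that $L\geq2$.

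\emph{Step 1: expansion.} Let $T_k\eqdef2^kK_L$ for $0\leq k\leq J$, so that $T_J=U$. Put $p_0\eqdef P_1-P_{T_0}$ and $p_k\eqdef P_{T_{k-1}}-P_{T_k}$ for $k\in[J]$. Then
\begin{equation}\label{eq:expansion}
4F=[P_U]+\sum_{k=0}^J[p_k].
\end{equation}
Since $P_T(t)-t^2$ is even and $T$-periodic, each $p_k$ is even and $T_k$-periodic. Lemma~\ref{lem:sep} applies to it, with $M=K_L$ for $k=0$ and $M=2$ otherwise. Denote the two associated functions by $\varphi_{k,\pm}$. Each is nonnegative and $T_k$-periodic, with knots spaced $T_k/2$ apart.

\emph{Step 2: layers $1$ to $L-1$.} Every scaled input variable $t$ receives its own subnetwork. For $t=u$, put $S_0=U$ and $Q_\ell=M_\ell$. For $t=v$, put $S_0=V$ and $Q_\ell=K_\ell$. In both cases let $S_\ell\eqdef S_{\ell-1}/Q_\ell$. These numbers are powers of two, and $S_{L-1}=T_0$. We arrange that the following are affine functions of the outputs of layer $\ell$:
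\begin{itemize}
\item the variable $t$;
\item the hats of period $S_\ell$, evaluated at $t$;
\item the values $\varphi_{k,\pm}(t)$ for all $k$ with $T_k\geq S_\ell$.
\end{itemize}

For $\ell=1$, we count the knots of these functions in $(-S_0,S_0)$. The hats have at most $6Q_1$. The functions $\varphi_{k,\pm}$ with $S_1\leq T_k\leq S_0$ have at most $\sum_k8S_0/T_k\leq16Q_1$ in total. Those with $T_k\geq2S_0$ have at most two each, hence at most $4J$ in total. It suffices to take $\rho(t+S_0)$ and one neuron $\rho(t-s)$ for each knot $s$.

For $2\leq\ell<L$, we pass on $t+S_0$ and the values $\varphi_{k,\pm}(t)$ already obtained. They are nonnegative, so at most $2J+3$ neurons do this. The new functions are all $S_{\ell-1}$-periodic. Their total number of knots per period is at most
\[
3Q_\ell+\sum_{k:\,S_\ell\leq T_k<S_{\ell-1}}\frac{4S_{\ell-1}}{T_k}\leq11Q_\ell.
\]
By Lemma~\ref{lem:hats}, $11Q_\ell+3$ further neurons produce them from the hats of period $S_{\ell-1}$.

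Each subnetwork thus uses at most $22Q_\ell+4J+6$ neurons in layer $\ell$. There are $n$ subnetworks for $\x$ and $mn$ for $\W$, which gives the stated count. After layer $L-1$, all the values $\varphi_{k,\pm}(t)$ are available.

\emph{Step 3: layer $L$.} For $|t|\leq2U$, we have
\[
P_U(t)=U\big(\rho(t)+\rho(-t)\big)+2U\big(\rho(t-U)+\rho(-t-U)\big).
\]
So $[P_U](u,v)$ takes eight neurons. By Lemma~\ref{lem:sep}, the other terms of (\ref{eq:expansion}) take $8K_L+16J$. We do this for each of the $mn$ pairs $(i,j)$, and the output layer forms the sums (\ref{eq:net}). \done

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $K_\ell$ and $M_\ell$ be the largest powers of two not exceeding $N_\ell/(100mn)$ and $N_\ell/(100n)$, respectively. By (\ref{eq:wide}), we have $K_\ell\geq2$ and $mn(1+J)\leq N_\ell/200$ for every $\ell$. The FNN of Proposition~\ref{prop:shared} therefore has at most $N_\ell/2$ neurons in hidden layer $\ell$, and we pad it to the required widths.

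The function $P_1(t)-t^2$ is $1$-periodic and equals $t(1-t)$ on $[0,1]$. Its values lie in $[0,1/4]$ and its slopes in $[-1,1]$. By (\ref{eq:F}),
\begin{equation}\label{eq:Ferr}
|F-uv|\leq\tfrac1{16},\quad|\partial_uF-v|\leq\tfrac12,\quad|\partial_vF-u|\leq\tfrac12,
\end{equation}
where the last two bounds hold almost everywhere. The uniform error of (\ref{eq:net}) is thus at most $nD^2/(16UV)$. Since $K_\ell>N_\ell/(200mn)$ and $M_\ell>N_\ell/(200n)$, this is at most $200^{2L}\mathcal E_0$. Finally, $F(u,0)=0$ by definition, and $F(0,v)=0$ because $P_1$ is even. \done

\section{Proof of Proposition~\ref{prop:shallow}}\label{app:shallow}
Put $d\eqdef mn$. We may assume that $\varepsilon>0$. Write
\[
\bm\Psi=\bm c_0+\sum_{i=1}^N\bm c_i\,\rho(a_i),\quad a_i=\langle\bm U_i,\W\rangle+\langle\bm y_i,\x\rangle+b_i.
\]
We will test $\bm\Psi$ by mixed differences, which for a map $f$ are the quantities
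\begin{equation}\label{eq:mixed}
f(\W_1,\x_1)-f(\W_1,\x_0)-f(\W_2,\x_1)+f(\W_2,\x_0).
\end{equation}
For the exact product, this equals $(\W_1-\W_2)(\x_1-\x_0)$. Neurons with $\bm y_i=\bm0$ contribute nothing to (\ref{eq:mixed}), so from now on $i$ ranges over the other neurons.

The function $\bm z\mapsto\vol(\mathcal X\cap(2\bm z-\mathcal X))$ is supported on $\mathcal X$ and has integral $2^{-n}\vol(\mathcal X)^2$. It is thus at least $2^{-n}\vol(\mathcal X)$ at some point $\x_*$. Hence there is a symmetric convex body $\mathcal B$ with
\begin{equation}\label{eq:B}
\x_*+2\mathcal B\subset\mathcal X,\qquad\vr(\mathcal B)\geq\vr(\mathcal X)/4.
\end{equation}
Let $\sigma_i>0$ be the standard deviation of $\langle\bm y_i,\cdot\rangle$ under the uniform distribution on $\mathcal B$. Set $\Lambda\eqdef\min\{n+1,2\ln(em)\}$, so that $2\leq\Lambda\leq2\kappa$.

\emph{Step 1: a base point.} Choose $(\W_0,\x_0)$ uniformly in $\mathcal W\times(\x_*+\mathcal B)$, and define
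\[
r_i\eqdef\frac{N|a_i(\W_0,\x_0)|}{d\,\sigma_i},\qquad s_i\eqdef\Lambda\max\{1,r_i\}.
\]
Condition on $\W_0$ and use the density bound in Lemma~\ref{lem:convex}. This gives $\mathbb P(r_i\leq t)\leq2td/N$, and so
\begin{equation}\label{eq:count}
\mathbb E\,\#\{i:r_i\leq t\}\leq2td,\qquad t>0.
\end{equation}
Put $t_k\eqdef(k/d)^2/64$. Let $\mathcal C$ be the closure of the set of those $\W\in\mathcal W$ for which $(\W,\x_0)$ lies in the $1$-cell of $(\W_0,\x_0)$. It is convex. We claim that each of the following statements fails with probability at most $1/4$:
\begin{itemize}
\item[(a)] for every $k\in[d]$, fewer than $k$ indices satisfy $r_i\leq t_k$;
\item[(b)] $\sum_ie^{-s_i/2}\leq16\,d\,e^{-\Lambda/2}$;
\item[(c)] $\vr(\mathcal C)\geq d\vr(\mathcal W)/(4eN)$.
\end{itemize}

If (a) fails for some $k\in[2^j,2^{j+1})$, then at least $2^j$ indices have $r_i\leq4^{j+1}/(64d^2)$. By (\ref{eq:count}) and Markov's inequality, this has probability at most $2^j/(8d)$. The sum over all $j$ with $2^j\leq d$ is at most $1/4$.

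For (b), Markov's inequality suffices, because (\ref{eq:count}) gives
\[
\mathbb E\sum_ie^{-s_i/2}\leq\int_1^\infty\frac\Lambda2e^{-\Lambda t/2}\,2td\;\mathrm dt\leq4\,d\,e^{-\Lambda/2}.
\]

For (c), condition on $\x_0$. By Lemma~\ref{lem:cells}, the cells divide $\mathcal W$ into at most $(eN/d)^d$ parts. Those of volume less than $\frac14(eN/d)^{-d}\vol(\mathcal W)$ cover at most a quarter of $\mathcal W$.

This proves the claim. Fix a base point at which (a), (b), and (c) all hold.

\emph{Step 2: a body of vector displacements.} Define the symmetric convex body
\[
\mathcal Y\eqdef\{\bm\eta\in2\mathcal B:|\langle\bm y_i,\bm\eta\rangle|\leq2s_i\sigma_i\text{ for all }i\}.
\]
We claim that
\begin{equation}\label{eq:Y}
\vr(\mathcal Y)\geq c\vr(\mathcal B).
\end{equation}
If $\Lambda=n+1$, then $\mathcal Y=2\mathcal B$ by the last bound in Lemma~\ref{lem:convex}. Otherwise $\Lambda=2\ln(em)$, and (b) gives $\sum_ie^{-s_i/2}\leq6n$.

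In that case, let $\bm z$ be uniform on $\mathcal B$, and let $Z_i$ be the integer nearest to $\langle\bm y_i,\bm z\rangle/(2s_i\sigma_i)$. The tail bound in Lemma~\ref{lem:convex} yields $\mathbb P(|Z_i|\geq k)\leq e^{1-ks_i}$ for $k\geq1$. We bound the entropy of $Z_i$ by using $-p\ln p\leq1-p$ for the value $0$, and $-p\ln p\leq\sqrt p$ for the other values. Since $s_i\geq2$, the entropy is at most
\[
e^{1-s_i}+2\sum_{k\geq1}e^{(1-ks_i)/2}\leq7e^{-s_i/2}.
\]
By subadditivity, the vector $(Z_i)_i$ has entropy at most $42n$. It is therefore constant on some subset of $\mathcal B$ of volume at least $e^{-42n}\vol(\mathcal B)$. The difference of any two points of this subset lies in $\mathcal Y$, which proves (\ref{eq:Y}).

\emph{Step 3: vanishing mixed differences.} Let $\mathcal K\eqdef(\mathcal C-\mathcal C)/2$. This is a symmetric convex body with $\vr(\mathcal K)\geq\vr(\mathcal C)/2$. For $k\in[d]$, put
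\begin{align*}
E_k&\eqdef\{\bm\Delta:\langle\bm U_i,\bm\Delta\rangle=0\text{ whenever }r_i\leq t_k\},\\
\tau_k&\eqdef\frac{t_k\,d}{4\Lambda N}\leq\frac12.
\end{align*}
By (a), the subspace $E_k$ has codimension less than $k$.

Take $\bm\eta\in\mathcal Y$ and $\bm\Delta\in\mathcal K\cap E_k$. Write $\bm\Delta=(\W'-\W'')/2$ with $\W',\W''\in\mathcal C$, and set
\[
\W_1=\frac{\W_0+\W'}2,\quad\W_2=\frac{\W_0+\W''}2,\quad\x_1=\x_0+\tau_k\bm\eta.
\]
By convexity and (\ref{eq:B}), the four points in (\ref{eq:mixed}) lie in $\mathcal W\times\mathcal X$. We check that no neuron contributes to the mixed difference of $\bm\Psi$.

If $r_i\leq t_k$, then $a_i(\W_1,\cdot)=a_i(\W_2,\cdot)$, because $\W_1-\W_2=\bm\Delta\in E_k$. The contribution is zero.

Suppose that $r_i>t_k$, and let $\alpha\eqdef a_i(\W_0,\x_0)\neq0$. On $\mathcal C$, the function $a_i(\cdot,\x_0)$ is zero or has the sign of $\alpha$. Hence $a_i(\W_1,\x_0)$ and $a_i(\W_2,\x_0)$ have that sign and absolute values at least $|\alpha|/2$. Since $t_k\leq\min\{1,r_i\}$, replacing $\x_0$ by $\x_1$ changes them by
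\[
\tau_k|\langle\bm y_i,\bm\eta\rangle|\leq\frac{d\,\sigma_i}{2N}\,t_k\max\{1,r_i\}\leq\frac{d\,\sigma_ir_i}{2N}=\frac{|\alpha|}2.
\]
So $\rho(a_i)$ agrees with one affine function at all four points, and its contribution is again zero.

The mixed difference of the exact product is $\tau_k\bm\Delta\bm\eta$. Consequently,
\begin{equation}\label{eq:key}
\|\bm\Delta\bm\eta\|_\infty\leq\frac{4\varepsilon}{\tau_k}=\frac{1024\,\varepsilon\Lambda N}{d}\Big(\frac dk\Big)^2
\end{equation}
for all $\bm\Delta\in\mathcal K\cap E_k$ and $\bm\eta\in\mathcal Y$.

\emph{Step 4: comparison of volumes.} Let $\mathcal T\subset\R^{m\times n}$ consist of the matrices whose rows all belong to $\mathcal Y^\circ$. Part 1) of Lemma~\ref{lem:convex}, applied in dimension $n$, gives
\[
\vr(\mathcal T)=\vr(\mathcal Y^\circ)\leq\frac{2\pi e}{n\vr(\mathcal Y)}.
\]
By (\ref{eq:key}), the hypothesis of part 2) holds with $A=1024\,\varepsilon\Lambda N/d$. Therefore,
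\[
\vr(\mathcal K)\leq\frac{C\varepsilon\Lambda N}{d\,n\vr(\mathcal Y)}.
\]
By (c), we have $\vr(\mathcal K)\geq c\,(d/N)\vr(\mathcal W)$. By (\ref{eq:B}) and (\ref{eq:Y}), we have $\vr(\mathcal Y)\geq c\vr(\mathcal X)$. Since $\Lambda\leq2\kappa$, the proposition follows. \done

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Choose $(\W_0,\x_0)$ uniformly in $\Omega$, and let $\mathcal P$ be the intersection of its $(L-1)$-cell with $\Omega$. Consider the two slices
\[
\mathcal P_1\eqdef\{\W:(\W,\x_0)\in\mathcal P\},\quad\mathcal P_2\eqdef\{\x:(\W_0,\x)\in\mathcal P\}.
\]
For fixed $\x_0$, Lemma~\ref{lem:cells} shows that the cells divide the cube of matrices into at most $Q\eqdef\prod_{\ell<L}(eN_\ell/(mn))^{mn}$ parts. So $\vol(\mathcal P_1)<(2D)^{mn}/(3Q)$ has probability at most $1/3$. The same argument applies to $\mathcal P_2$ in dimension $n$. We can thus fix a point for which both
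\[
\vr(\mathcal P_1)\geq\frac{2D}3\prod_{\ell<L}\frac{mn}{eN_\ell},\qquad\vr(\mathcal P_2)\geq\frac{2D}3\prod_{\ell<L}\frac n{eN_\ell}.
\]
Let $\mathcal W$ and $\mathcal X$ be the closures of $(\W_0+\mathcal P_1)/2$ and $(\x_0+\mathcal P_2)/2$. The point $((\W_0+\W)/2,(\x_0+\x)/2)$ is the midpoint of $(\W,\x_0)$ and $(\W_0,\x)$. As $\mathcal P$ is convex, $\mathcal W\times\mathcal X$ lies in its closure.

By Lemma~\ref{lem:cells} and continuity, the arguments of the neurons of layer $L$ are affine on $\mathcal W\times\mathcal X$. On this set, $\Net$ therefore coincides with an FNN that has one hidden layer of width $N_L$. By Proposition~\ref{prop:shallow}, its error is at least
\[
\frac{c\,n}\kappa\Big(\frac{mn}{N_L}\Big)^2\frac{D^2}9\prod_{\ell<L}\frac{mn^2}{e^2N_\ell^2}.
\]
In view of (\ref{eq:E0}), this is the assertion. \done

\section{Proof of Theorem~\ref{thm:sob}}\label{app:sob}
Let $\gamma\eqdef|\Net(\W,\x)-\W\x|_{W^{1,\infty}}$, and intersect all $L$-cells with $\Omega$. The intersections that have empty interior are finitely many convex null sets. By Fubini's theorem, we can fix $\x\in[-D,D]^n$ at which all their slices are null. Lemma~\ref{lem:cells} then gives an intersection $\mathcal P$ with nonempty interior whose slice at $\x$ has volume at least
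\[
(2D)^{mn}\prod_{\ell\leq L}\Big(\frac{mn}{eN_\ell}\Big)^{mn}.
\]
In the interior of $\mathcal P$, each $\partial\Phi_i/\partial x_j$ is a constant that differs from $w_{i,j}$ by at most $\gamma$. This interior is dense in $\mathcal P$, so the slice lies in a cube of side $2\gamma$. Comparing volumes gives $\gamma\geq e^{-L}\mathcal E_1$.

For the FNN (\ref{eq:net}), the bounds (\ref{eq:Ferr}) give, almost everywhere,
\[
\Big|\frac{\partial\Phi_i}{\partial x_j}-w_{i,j}\Big|\leq\frac D{2V},\qquad\Big|\frac{\partial\Phi_i}{\partial w_{i,j}}-x_j\Big|\leq\frac D{2U}\leq\frac D{2V}.
\]
Moreover, $\Phi_i$ does not depend on the other rows of $\W$. With the parameters of Appendix~\ref{app:upper}, we have $D/V\leq200^L\mathcal E_1$. \done

\section{Proofs of Corollaries~\ref{cor:width} and \ref{cor:sob}}\label{app:cor}
When all hidden widths equal $N$, the definitions give
\begin{equation}\label{eq:ER}
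\mathcal E_0=\varepsilon(R_0/N)^{2L},\qquad\mathcal E_1=\varepsilon(R_1/N)^L.
\end{equation}

\emph{Lower bounds.} If $N<mn$, then the linear part of $\bm A_1$ annihilates $(\bm\Delta,\bm0)$ for some $\bm\Delta$ with $\|\bm\Delta\|_\infty=D$. Hence $\Net(\bm\Delta,\cdot)=\Net(-\bm\Delta,\cdot)$. Taking for $\x$ a suitable coordinate vector times $D$ shows that the uniform error is at least $D^2$. So $\varepsilon<D^2$ forces $N\geq mn$. After padding all hidden layers to width $N$, Theorem~\ref{thm:lower} and (\ref{eq:ER}) give $N\geq c\kappa^{-1/(2L)}R_0$. In the Sobolev case, Theorem~\ref{thm:sob} also gives $N\geq R_1/e$.

\emph{Upper bounds.} With $y=N/(mn)$, condition (\ref{eq:wide}) reads
\[
y\geq200\big(1+(L-1)\log_2(my)\big).
\]
It holds whenever $N\geq CH$ with $C$ large enough. This is clear for $L=1$. For $L\geq2$, we then have $y\geq(C/2)L\log_2(2mL)$, so both $200L\log_2(2m)$ and $200L\log_2y$ are at most $y/2$. If in addition $N\geq200R_0$, then Theorem~\ref{thm:upper} and (\ref{eq:ER}) bound the uniform error by $\varepsilon$. If also $N\geq200R_1$, then Theorem~\ref{thm:sob} bounds the semi-norm by $\varepsilon$.

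\emph{The complex case.} Restriction to real inputs gives the lower bound. For the upper bound, the real and imaginary parts of $\W\x$ are the entries of
\[
\begin{bmatrix}\operatorname{Re}\W&-\operatorname{Im}\W\\ \operatorname{Im}\W&\operatorname{Re}\W\end{bmatrix}
\begin{bmatrix}\operatorname{Re}\x\\ \operatorname{Im}\x\end{bmatrix}.
\]
Forming this $2m\times2n$ matrix is a linear operation that can be absorbed into $\bm A_1$. Doubling $m$ and $n$ changes $H$ and $R_0$ by at most absolute constant factors. \done

\end{document}
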